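# A Short Proof of the Regret Bound for Online Semi-Definite Programming with a Generalized Log-Determinant Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Moridomi, Hatano and Takimoto proved a dimension-free regret bound for follow-the-regularized-leader with the regularizer $-\ln\det(\Gamma W\Gamma+\epsilon E)$. We give a short, self-contained proof of their theorem for the same algorithm and all values of the parameters. The main step is a difference-of-squares identity for two consecutive iterates. It replaces both the Gaussian entropy argument of the original proof and the Hessian computations used elsewhere for log-determinant regularizers. It also lowers the constant in the stability term from $576\sqrt e$ to $1$. As an application, we obtain explicit constants in the mistake bound for online binary matrix completion with side information.

**Keywords:** online semi-definite programming; log-determinant; follow-the-regularized-leader; stability; side information

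**MSC:** 68W27

## 1. Introduction

In online binary matrix completion (OBMC), a learner guesses the signs of matrix entries chosen by an adversary and tries to make few mistakes. Herbster et al. [2] showed how side information about the rows and columns helps in this task. Liu et al. [1] removed a logarithmic factor from their mistake bound by a reduction to online semi-definite programming (OSDP), in which the side information becomes a positive definite matrix $\Gamma$. The improvement rests on the main theorem of [1], a regret bound for follow-the-regularized-leader (FTRL) with a log-determinant regularizer adapted to $\Gamma$.

The difficult part of that theorem is *stability*: one must show that the loss of a round changes little when the current iterate is replaced by the next one. Earlier work treats the stability of log-determinant regularizers in three ways.

Christiano [3] interpreted the log-determinant as the entropy of a Gaussian distribution. Moridomi et al. [4] extended his argument to OSDP with $\Gamma=E$, and Liu et al. [1] extended it to every $\Gamma$. These proofs pass through characteristic functions, total variation distance, the entropy of mixtures and a notion of strong convexity relative to the loss space.

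Awasthi et al. [5] found a shorter route for the related problem of online local learning. They compute and invert the Hessian of the regularizer, and then invoke a general local-norm regret theorem [6]. Their method carries over to OSDP, and it is the simplest earlier approach we know. We compare it with ours in Section 2.2.

Kotłowski and Neu [7] analyzed log-determinant mirror descent for bandit principal component analysis by an algebraic identity for matrix inverses, which is closest in spirit to our proof. They work with the unprojected update $(W_t^{-1}+\eta L_t)^{-1}$. To control it, they estimate the eigenvalues of $W_t^{1/2}L_tW_t^{1/2}$ and restrict the learning rate $\eta$.

This paper makes two contributions:

1. We prove a stability inequality for two consecutive constrained iterates (Proposition 1). It holds for every learning rate and follows from expanding a single product. We are not aware of an earlier statement of it.
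2. We deduce the main theorem of [1] in full, with smaller constants. The proof uses no probability, second derivatives or strong convexity, and it quotes no result from online learning.

The other ingredients are known, and we prove them where they are used. Adding the optimality conditions of two minimizers is a classical device (see, e.g., [8]). The telescoping step is the be-the-leader argument of Kalai and Vempala [9]. The shift by $\epsilon\Gamma^{-2}$ and the bound on the range of the regularizer are as in [1]. An entrywise estimate like (7) below appears in [5].

Section 2 describes the problem, and Section 3 states and proves the theorem. Section 4 applies it to OBMC, and Section 5 concludes.

## 2. Preliminaries

We write $\mathbb S^{N\times N}$, $\mathbb S^{N\times N}_+$ and $\mathbb S^{N\times N}_{++}$ for the real symmetric, positive semi-definite and positive definite matrices of order $N$, and $E$ for the identity. We put $[T]=\{1,\dots,T\}$ and
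$$A\bullet B=\mathrm{Tr}(A^\top B),\qquad \|\mathrm{vec}(A)\|_1=\sum_{i,j}|A_{i,j}|,\qquad \|\mathrm{vec}(A)\|_\infty=\max_{i,j}|A_{i,j}|.$$

We use three elementary facts.

- **(F1)** The gradient of $\ln\det X$ on $\mathbb S_{++}^{N\times N}$ is $X^{-1}$.
- **(F2)** If $W$ minimizes a differentiable function $F$ over a convex set, then $\nabla F(W)\bullet(V-W)\ge0$ for every $V$ in the set.
- **(F3)** If $A,B\in\mathbb S_+^{N\times N}$, then $\mathrm{Tr}(AB)\ge0$.

### 2.1. The Generalized OSDP Problem

Fix $\Gamma\in\mathbb S_{++}^{N\times N}$ and $\tau,\beta,g>0$. The decision space and the loss space are
$$\begin{aligned}
\mathcal K&=\{W\in\mathbb S_+^{N\times N}:\ \mathrm{Tr}(\Gamma W\Gamma)\le\tau,\ \|\mathrm{vec}(W)\|_\infty\le\beta\},\\
\mathcal L&=\{L\in\mathbb S^{N\times N}:\ \|\mathrm{vec}(L)\|_1\le g\}.
\end{aligned}$$
In round $t\in[T]$ the learner chooses $W_t\in\mathcal K$, then sees $L_t\in\mathcal L$ and pays $L_t\bullet W_t$. Its regret is
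$$\mathrm{Regret}_{\mathrm{OSDP}}(T,\mathcal K,\mathcal L)=\max_{U\in\mathcal K}\sum_{t=1}^TL_t\bullet(W_t-U).$$
Given a regularizer $R$ and a learning rate $\eta>0$, FTRL chooses
$$W_t\in\arg\min_{W\in\mathcal K}F_t(W),\qquad F_t(W)=R(W)+\eta\sum_{s=1}^{t-1}L_s\bullet W. \tag{1}$$
We also use (1) to define $W_{T+1}$. The set $\mathcal K$ is nonempty, convex and compact, so the minimizers exist whenever $R$ is continuous.

### 2.2. The Second-Order Approach

This subsection serves only for comparison. To prove stability by the method of [5], one computes the Hessian of $-\ln\det$ at $X$, inverts it, and bounds the resulting dual form $\mathrm{Tr}(LXLX)$. The local-norm theorem must then connect this form to the iterates. Its proof uses first-order optimality, Taylor's theorem at an intermediate point, and the Cauchy–Schwarz inequality for the local norm and its dual. Alternatively, one can bound the Hessian from below, integrate to obtain strong convexity, and then prove that strong convexity implies stability.

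In both versions the Hessian serves to estimate how the gradient changes between two iterates. For the log-determinant this change is known exactly, because
$$X(Y^{-1}-X^{-1})Y=X-Y .$$
We therefore keep only first-order optimality and the final entrywise bound. All the steps between them are replaced by the single display (6).

## 3. Regret Bound for the Generalized OSDP Problem

The algorithm of [1] is FTRL with the $\Gamma$-calibrated log-determinant regularizer
$$R(W)=-\ln\det(\Gamma W\Gamma+\epsilon E),\qquad \epsilon>0. \tag{2}$$
The following is Theorem 2 of [1], with explicit constants in place of the $O$-notation.

**Theorem 1 (Main Theorem).** *Let $\Gamma\in\mathbb S_{++}^{N\times N}$ and $\rho=\max_{i,j}|(\Gamma^{-2})_{i,j}|$. For all $\eta,\epsilon>0$ and all $L_1,\dots,L_T\in\mathcal L$, FTRL with the regularizer (2) satisfies*
$$\mathrm{Regret}_{\mathrm{OSDP}}(T,\mathcal K,\mathcal L)\le g^2(\beta+\rho\epsilon)^2T\eta+\frac{\tau}{\epsilon\eta}. \tag{3}$$
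*In particular, for $\eta=\sqrt{\tau/(g^2(\beta+\rho\epsilon)^2\epsilon T)}$ and $\epsilon=\beta/\rho$,*
$$\mathrm{Regret}_{\mathrm{OSDP}}(T,\mathcal K,\mathcal L)\le 4g\sqrt{\beta\rho\tau T}. \tag{4}$$

The theorem follows from one inequality.

**Proposition 1 (Main Proposition).** *Let $X_t=W_t+\epsilon\Gamma^{-2}$. For every $t\in[T]$,*
$$L_t\bullet(W_t-W_{t+1})\le\eta\,\mathrm{Tr}(L_tX_tL_tX_{t+1}).$$

### Proofs of the Main Proposition and Theorem

**Proof of Proposition 1.** Write $L=L_t$, $X=X_t$ and $Y=X_{t+1}$. The matrices $X$ and $Y$ are positive definite, and $X-Y=W_t-W_{t+1}$. Since $R(W)=-\ln\det(W+\epsilon\Gamma^{-2})-2\ln\det\Gamma$, fact (F1) gives
$$Z:=\nabla F_{t+1}(W_{t+1})-\nabla F_t(W_t)=\eta L-Y^{-1}+X^{-1}.$$
This symmetric matrix satisfies
$$Z\bullet(X-Y)\ge0\qquad\text{and}\qquad X-Y=X(\eta L-Z)Y. \tag{5}$$
The inequality is the sum of (F2) for $F_{t+1}$ with $V=W_t$ and (F2) for $F_t$ with $V=W_{t+1}$. The identity holds because $\eta L-Z=Y^{-1}-X^{-1}$. By (5),
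$$\begin{aligned}
\eta L\bullet(X-Y)&\le(\eta L+Z)\bullet(X-Y)\\
&=\mathrm{Tr}\big((\eta L+Z)X(\eta L-Z)Y\big)\\
&=\eta^2\,\mathrm{Tr}(LXLY)-\mathrm{Tr}(ZXZY).
\end{aligned}\tag{6}$$
The cross terms cancel because $\mathrm{Tr}(ZXLY)=\mathrm{Tr}(YLXZ)=\mathrm{Tr}(LXZY)$, by transposition and cyclicity. Both $ZXZ$ and $Y$ are positive semi-definite, so $\mathrm{Tr}(ZXZY)\ge0$ by (F3). Drop this term and divide by $\eta$. $\square$

**Proof of Theorem 1.** Every entry of every $X_t$ has absolute value at most $\beta+\rho\epsilon$. Proposition 1 therefore gives
$$L_t\bullet(W_t-W_{t+1})\le\eta\sum_{i,j,k,l}(L_t)_{i,j}(X_t)_{j,k}(L_t)_{k,l}(X_{t+1})_{l,i}\le\eta g^2(\beta+\rho\epsilon)^2. \tag{7}$$

Fix $U\in\mathcal K$. Since $W_t$ minimizes $F_t$,
$$\eta L_t\bullet W_{t+1}=F_{t+1}(W_{t+1})-F_t(W_{t+1})\le F_{t+1}(W_{t+1})-F_t(W_t).$$
Summing over $t$ and using $F_{T+1}(W_{T+1})\le F_{T+1}(U)$, we get
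$$\sum_{t=1}^TL_t\bullet(W_{t+1}-U)\le\frac{R(U)-R(W_1)}{\eta}\le\frac{\tau}{\epsilon\eta}. \tag{8}$$
For the last step, let $W\in\mathcal K$. The eigenvalues $\lambda_i$ of $\Gamma W\Gamma$ are nonnegative and sum to at most $\tau$, so
$$-R(W)-N\ln\epsilon=\sum_{i=1}^N\ln(1+\lambda_i/\epsilon)\in[0,\tau/\epsilon].$$

Adding (7) for all $t\in[T]$ to (8) proves (3). For the stated $\eta$ and $\epsilon$, each term of (3) equals $2g\sqrt{\beta\rho\tau T}$, which proves (4). $\square$

**Remark 1.** The proof in [1] yields (3) with the first term multiplied by $576\sqrt e$. Proposition 1 itself is an equality whenever $W_t$ and $W_{t+1}$ are interior points of $\mathcal K$, because then $Z=0$.

## 4. Application to OBMC with Side Information

We now insert (3) into the reduction of [1]. Only the constants in this section are new.

In round $t$ of OBMC, the learner receives $(i_t,j_t)\in[m]\times[n]$, predicts a sign, and then sees the label $y_t\in\{-1,1\}$. The side information consists of $A\in\mathbb S_{++}^{m\times m}$ and $B\in\mathbb S_{++}^{n\times n}$. Let $\alpha_A=\max_i(A^{-1})_{i,i}$ and $\alpha_B=\max_j(B^{-1})_{j,j}$. Given a margin $\gamma>0$ and a number $\widehat{\mathcal D}>0$, set
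$$\Gamma=\begin{bmatrix}\sqrt{\alpha_AA}&0\\0&\sqrt{\alpha_BB}\end{bmatrix},\qquad \beta=\epsilon=1,\qquad\tau=\widehat{\mathcal D},\qquad g=\frac1\gamma,\qquad\eta=\frac{\gamma^2}{8}.$$
The matrix $\Gamma^{-2}$ is positive definite and its largest diagonal entry is $1$, so $\rho=1$.

The learner predicts the sign of entry $(i_t,m+j_t)$ of the current FTRL iterate $W_t$, breaking ties arbitrarily. It advances FTRL only after a mistake, with the loss matrix
$$L_t=-\frac{y_t}{2\gamma}\big(e_{i_t}e_{m+j_t}^\top+e_{m+j_t}e_{i_t}^\top\big)\in\mathcal L,$$
where $e_k$ is the $k$-th standard basis vector of $\mathbb R^{m+n}$.

**Corollary 1.** *Let $P\in\mathbb R^{m\times d}$ and $Q\in\mathbb R^{n\times d}$ have rows $P_i$ and $Q_j$ of unit length, and suppose that $\alpha_A\mathrm{Tr}(P^\top AP)+\alpha_B\mathrm{Tr}(Q^\top BQ)\le\widehat{\mathcal D}$. Let $h_t=\max\{0,\,1-y_tP_{i_t}Q_{j_t}^\top/\gamma\}$. Then the number $M$ of mistakes satisfies*
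$$M\le\frac{16\widehat{\mathcal D}}{\gamma^2}+2\sum_{t=1}^Th_t.$$

**Proof.** Let $U=\begin{bmatrix}P\\Q\end{bmatrix}\begin{bmatrix}P\\Q\end{bmatrix}^\top$. Its entries lie in $[-1,1]$, and
$$\mathrm{Tr}(\Gamma U\Gamma)=\alpha_A\mathrm{Tr}(P^\top AP)+\alpha_B\mathrm{Tr}(Q^\top BQ)\le\widehat{\mathcal D},$$
so $U\in\mathcal K$. In a round with a mistake, $L_t\bullet W_t\ge0$ and $-L_t\bullet U\ge1-h_t$. Applying (3) to these $M$ rounds gives
$$M-\sum_{t=1}^Th_t\le\frac{4M\eta}{\gamma^2}+\frac{\widehat{\mathcal D}}{\eta}=\frac M2+\frac{8\widehat{\mathcal D}}{\gamma^2}.$$
Rearranging proves the claim. $\square$

## 5. Conclusions

The stability of log-determinant FTRL follows from first-order optimality and a difference of squares. With the usual telescoping argument, this proves the main theorem of [1] for every $\Gamma$, $\eta$ and $\epsilon$, with small explicit constants. The trace and entrywise constraints enter only in (7) and (8). Proposition 1 therefore holds unchanged for any nonempty compact convex set of positive semi-definite matrices and any symmetric losses.
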